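\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\sett}{\mathbf{Set}}
\newcommand{\bool}{\mathbf{Bool}}
\newcommand{\code}{\mathbf{Code}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\res}{\mathord{\restriction}}
\newcommand{\ind}{\mathrel{\downarrow}}

\title{The Classification Problem, the Size of Invariants,\\ and Shelah's Dividing Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McAllester proposed classification up to isomorphism as the objective of a self-taught mathematician working in set-theoretic type theory. We ask when this objective can be met for the models of a complete countable first-order theory $T$, requiring only that invariants be definable and small. If $T$ is classifiable in Shelah's sense, a term of the type theory assigns to each infinite model $M$ a complete invariant of hereditary size at most $|M|^{\aleph_0}+2^{2^{\aleph_0}}$. It is consistent with ZFC and GCH that every other theory is as bad as possible at every successor $\kappa$ of an uncountable regular cardinal. Any complete invariant definable from ordinals and a subset of $\kappa$ then needs size $2^\kappa$ on some model of size $\kappa$, and no such definition selects one model from each isomorphism class. When models carry labels from a free set variable, as bags do, no forcing is needed and the boundary moves. At each uncountable $\kappa=\kappa^{<\kappa}$, a term classifies the labeled models of size $\kappa$ by invariants of size at most $\kappa$ exactly when $T$ is superstable and monadically stable.
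\end{abstract}

\section{Introduction}

McAllester \cite{McA} suggests that a program learning mathematics on its own should work on classification problems. A concept is given as a class expression of set-theoretic dependent type theory, and the task is to list its instances up to isomorphism. Finite sets lead in this way to numbers. Sets equipped with a map into a fixed set $w$ lead to bags of elements of $w$. His isomorphism congruence theorem shows that well-formed terms never separate isomorphic instances. It does not say when a term can separate all the non-isomorphic ones in a useful way. Which classification problems have solutions?

An answer should not prejudge the form of a solution, since finding new forms of invariant is the point of the exercise. Some restriction is needed all the same. Any structure of infinite size $\kappa$ is classified by the set of all its copies with carrier $\kappa$. This invariant tells us nothing, and it can have size $2^\kappa$. Numbers, dimensions and bags are no larger than the objects they classify. By Scott's theorem \cite{Scott} all countable structures have complete invariants with that property. So we make two demands of an invariant: that it be definable, and that it be small.

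For first-order concepts we prove that these demands lead to a gap between polynomial and exponential size. A theory is \emph{classifiable} if it is superstable and has neither the dimensional order property nor the omitting types order property \cite{Sh}. One term provides invariants of polynomial size for all countable classifiable theories. In a suitable model of ZFC, and at a proper class of cardinals, no definition improves on the trivial exponential bound for any other countable theory. In that model Shelah's classifiable theories are characterized by definability and size alone. A choice of model is unavoidable here. If $V=L$, the least copy of a structure on its cardinal is a small definable invariant.

The example of bags suggests a second question. There the set $w$ is a free variable, so by isomorphism congruence a term must treat its elements symmetrically. This is a constraint even in $L$. For models labeled by $w$ we determine in ZFC, at every uncountable $\kappa=\kappa^{<\kappa}$, which theories have invariants of size at most $\kappa$. They are the superstable, monadically stable ones.

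The closest earlier results exclude invariants of specified kinds. Shelah's main gap concerns iterated cardinal invariants \cite[Thesis 2.10]{ShIntro}. He also showed that unclassifiable theories have non-isomorphic $L_{\infty,\kappa}$-equivalent models \cite{Sh}. Baldwin, Laskowski and Shelah \cite{BLS} exclude invariants that are preserved by ccc forcing. Hyttinen, Kangas and V\"a\"an\"anen \cite{HKV} treat characterization by infinitary second-order sentences. Generalized descriptive set theory treats Borel complexity and Borel reductions \cite{FHK,HKM,MM}. Our lower bound allows definitions of any logical complexity, assumes no absoluteness, and covers the selection of representatives whose elements are arbitrary sets. It rests on reductions due to Friedman, Hyttinen and Kulikov \cite{FHK}, and on a new forcing under which equality modulo the club filter has no small definable invariants. Our upper bounds rest on the decomposition theorems of Shelah and Buechler \cite{Sh,SB} and of Baldwin and Shelah \cite{BS}. Models of classifiable theories were known to be determined by their theories in an infinitary logic with dimension quantifiers (see \cite{BH}). What we add on that side is the bound on size.

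Section~\ref{sec:overview} defines solutions and states the two theorems. Section~\ref{sec:small} constructs the small invariants. Section~\ref{sec:forcing} proves the lower bound without labels, and section~\ref{sec:labels} proves the lower bound with labels.

\section{An Overview of the Two Gaps}
\label{sec:overview}

We work in ZFC. Expressions of the type theory have the meanings given in \cite[\S2.1]{McA}, with $\sett$ ranging over all sets. Fix a countable relational language with infinitely many symbols of each arity. Any countable language can be encoded in it. A \emph{structure} is a first-order structure for this language, and a \emph{theory} is a complete theory in it with infinite models. A theory is \emph{monadically stable} if every expansion of each of its models by unary predicates is stable.

Infinite structures form a concept of the type theory. An instance has a carrier $s$, a second carrier $n$ forming a Peano system, and a predicate of type $n\times(n\to s)\to\bool$ listing the relations. A \emph{$w$-labeled structure} has in addition a function $c:s\to w$. Isomorphisms must preserve $c$.

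\subsection{Codes and Solutions}

Regard the elements of $w$ as atoms. A \emph{code over $w$} is an element $x$ of the cumulative hierarchy $V(w)$ above these atoms. Its \emph{size} is the cardinality of the transitive closure $\tc(\{x\})$. When there are no labels we take $w=\emptyset$, so that a code is an arbitrary set.

Codes also form a concept, $\code(w)$. An instance is a set of nodes with a well-founded edge relation, and a partial injection into $w$ from the nodes without children. We require extensionality at the nodes outside the domain of the injection, and a top node from which all nodes can be reached. The edges and the injection are given as $\bool$-valued predicates. By Mostowski collapse, the isomorphism classes of $\code(w)$ correspond to the codes over $w$, and size is the number of nodes.

\begin{definition}
A \emph{complete invariant} for a class of (labeled) structures is a function $I$ into codes such that $M\cong M'$ if and only if $I(M)=I(M')$. It is \emph{equivariant} if $I(M,\pi\circ c)=\pi I(M,c)$ for every permutation $\pi$ of $w$. A term $e[x]:\code(w)$ \emph{solves the classification problem} for the class if the collapse of its value is a complete invariant.
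\end{definition}

One could ask for a list of representatives instead. The next notion covers both kinds of answer.

\begin{definition}
A \emph{description} of $T$ at $\kappa$ is a function $D$ from models of $T$ of cardinality $\kappa$ to structures, such that $M\cong M'$ implies $D(M)=D(M')$, and $M\not\cong M'$ implies $D(M)\not\cong D(M')$.
\end{definition}

A complete invariant $I$ gives the description $D(M)=(\tc(\{I(M)\}),\in)$. A class with exactly one member of each isomorphism type gives a description whose values have cardinality $\kappa$. If the class has at least one and fewer than $2^\kappa$ members of each type, let $D(M)$ be the disjoint union of its members isomorphic to $M$, with an equivalence relation marking the summands. Then $|D(M)|<2^\kappa$. Nothing is assumed about the elements of $D(M)$, which may be sets of any size and rank.

\subsection{The Theorems}

\begin{theorem}[Classification Gap]
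\label{thm:closed}
~
\begin{itemize}
\item[(a)] One term solves the classification problem for the models of all classifiable theories. The code of $M$ has size at most $|M|^{\aleph_0}+2^{2^{\aleph_0}}$.
\item[(b)] Assume GCH. There is a class forcing extension, preserving cofinalities and GCH, in which the following holds whenever $\kappa$ is the successor of an uncountable regular cardinal.
\begin{itemize}
\item[$(*)_\kappa$] If $T$ is not classifiable, then every description of $T$ at $\kappa$ that is definable from ordinals and a set of hereditary size less than $2^\kappa$ has a value of cardinality at least $2^\kappa$.
\end{itemize}
\item[(c)] Let $\lambda=\lambda^{<\lambda}$ be uncountable, $\kappa=\lambda^+=2^\lambda$, and $\theta=\theta^{<\theta}>\kappa$. There is a cofinality-preserving set forcing extension in which $2^\kappa=\theta$ and $(*)_\kappa$ holds.
\end{itemize}
\end{theorem}

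Part (c) shows that the lower bound can be $2^\kappa$ even when this is much larger than $\kappa^+$.

\begin{corollary}
In the model of theorem~\ref{thm:closed}(b) the following are equivalent for every theory $T$.
\begin{itemize}
\item[(i)] $T$ is classifiable.
\item[(ii)] Some term solves the classification problem for $T$, with codes of size at most $|M|$ whenever $|M|$ is regular and at least $\aleph_2$.
\item[(iii)] For some cardinal $\mu$, the models of $T$ have a complete invariant of size at most $|M|^\mu$ that is definable from a set parameter.
\end{itemize}
\end{corollary}

\begin{proof}
By part (a) and GCH, (i) implies (ii) and (iii). Terms are definable, so (ii) implies (i) by $(*)_{\aleph_2}$. Given (iii), apply $(*)_\kappa$ at some $\kappa>\mu$ that exceeds the hereditary size of the parameter. There $\kappa^\mu=\kappa$.
\end{proof}

For example, dense linear orders, real closed fields and differentially closed fields are not classifiable. If ZFC is consistent, no formula can be proved in ZFC to define a complete invariant of polynomial size for any of these, or to select one member of each isomorphism class. Part (a) produces codes. We do not claim that classifiable theories have definable representatives.

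\begin{theorem}[Labeled Classification Gap]
\label{thm:labeled}
~
\begin{itemize}
\item[(a)] One term, in the context $w:\sett$, solves the classification problem for the $w$-labeled models of all superstable, monadically stable theories. The code of $(M,c)$ has size at most $|M|^{\aleph_0}$.
\item[(b)] Let $T$ be any other theory, let $\kappa=\kappa^{<\kappa}$ be uncountable, and let $|w|=\kappa$. Every equivariant complete invariant for the $w$-labeled models of $T$ of cardinality $\kappa$ has a value of size greater than $\kappa$.
\end{itemize}
\end{theorem}

Part (b) makes no definability assumption, and by the next lemma it applies to every term. Bags and labeled equivalence relations fall under (a). Labeled vector spaces and labeled algebraically closed fields fall under (b), although without labels they are classified by a dimension.

\subsection{The Translation Lemma}

The following lemma lets us argue in set theory from now on. It uses the standard interpretation of sets as well-founded graphs, as in sort logic \cite{Va}.

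\begin{lemma}[Translation Lemma]
~
\begin{itemize}
\item[(a)] The function into codes given by a term in the context $w:\sett$ is definable in set theory and equivariant.
\item[(b)] Let $I$ be an isomorphism-invariant function from infinite (labeled) structures to codes, defined over $V(w)$ by a formula without parameters. If $I(M)$ always has size at most $2^{2^{|M|}}$, then $I$ is given by a term.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Writing out the meaning of a fixed term $e$ gives a formula of set theory. Let $\pi$ be a permutation of $w$ and let $<$ well-order $w$. For a labeled structure $u$, the triples $(w,<,u)$ and $(w,\pi(<),\pi u)$ are isomorphic when $w$ is treated as a carrier. By isomorphism congruence \cite{McA}, so are $(w,<,e[u])$ and $(w,\pi(<),e[\pi u])$. The second isomorphism must act on $w$ as $\pi$, which gives equivariance.

(b) Translate formulas about $V(w)$ by letting variables range over $\code(w)$. Equality becomes isomorphism. Membership becomes isomorphism with the graph below a child of the top node. By quantifying over bijections we can also say that a code is a copy of the given structure $M$. So a formula of the type theory says that a graph represents a member of $\tc(\{I(M)\})$.

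Let $s$ be the carrier of $M$ and let $k$ be $(s\to\bool)\to\bool$. Graphs on subsets of $k$ are given by triples of predicates, so they form a set expression $\gamma$. By the bound on size, every member of $\tc(\{I(M)\})$ is represented in $\gamma$. Take as nodes the subtype of $\gamma\to\bool$ consisting of the isomorphism classes of graphs that represent such members. The edge and atom predicates on these nodes are lambda expressions whose bodies are formulas. The resulting term collapses to $I(M)$.
\end{proof}

\section{Small Codes}
\label{sec:small}

A decomposition of a model depends on many choices, and the set of all decompositions can have size $2^{|M|}$. We record instead the choices available along each branch separately. This gives one tree of polynomial size, and trees have small codes.

\subsection{The Tree Lemma}

A \emph{marked tree} is a rooted tree in which every node has finite depth and carries a code, its mark.

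\begin{lemma}[Tree Lemma]
Marked trees have a complete invariant $J$, definable without parameters, with the following property. If $\nu$ is infinite and bounds both the number of nodes and the size of the set of marks, then the value of $J$ has size at most $\nu$.
\end{lemma}

\begin{proof}
We use Scott's analysis with counting. Let $t_0(x)$ be the mark of $x$. Let $t_{\alpha+1}(x)=\tuple{t_\alpha(x),m}$, where $m$ sends each value of $t_\alpha$ on the children of $x$ to the number of children with that value. At a limit $\delta$ let $t_\delta(x)=\tuple{t_\alpha(x):\alpha<\delta}$. The induced partitions of the tree become finer as $\alpha$ grows. So there is a least $\rho<\nu^+$ such that $t_\rho$ and $t_{\rho+1}$ induce the same partition. Put
\[
J=\tuple{\rho,\ t_\rho(\mathrm{root}),\ \{t_{\rho+1}(x): x\text{ a node}\}}.
\]
There are at most $\nu$ objects $t_\alpha(x)$ with $\alpha\le\rho+1$. Each is a mark, or is assembled with at most $\nu$ pairs from earlier such objects and ordinals $\le\max(\rho,\nu)$. This gives the bound on size.

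Suppose two trees have the same $J$. Let $x$ and $x'$ be nodes of the first and second with $t_\rho(x)=t_\rho(x')$. Some $y$ in the first tree has $t_{\rho+1}(y)=t_{\rho+1}(x')$. Then $t_\rho(y)=t_\rho(x)$, so $t_{\rho+1}(x)=t_{\rho+1}(y)=t_{\rho+1}(x')$. Hence some bijection between the children of $x$ and those of $x'$ preserves $t_\rho$. Starting at the roots, we build an isomorphism level by level.
\end{proof}

We will twice use the following \emph{gluing principle} for a stable theory. Consider two trees of models with the same index tree, increasing along branches. Suppose that in both, the unions of the cones above the children of any node are independent over the model at that node. Then the union of a compatible family of elementary bijections between corresponding models is elementary. It is enough to check finite subtrees. There the claim follows by induction from the leaves to the root, because types over models are stationary.

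\subsection{The Decomposition Lemma}

Let $M$ be a model of a classifiable theory. We work in $M^{\mathrm{eq}}$. Write $N\subseteq_{na}M$ if $N\preceq M$ and every formula over $N$ with a solution in $M\setminus N$ has, for each finite $F\subseteq N$, a solution in $N\setminus\mathrm{acl}(F)$. Countable such $N$ exist by a L\"owenheim--Skolem argument.

A \emph{tree decomposition} in $M$ is a tree of countable models $N_\eta\subseteq_{na}M$, increasing along branches, with three properties. The children of each node are independent over it. The type of each child over its parent has weight one. That type is orthogonal to the grandparent, if there is one. We use the following facts.

\begin{itemize}
\item[(D1)] A tree decomposition is an independent tree, and $M$ is prime and minimal over every maximal one. See \cite[Theorem 2.3]{HHL} and \cite[Theorem C]{SB}.
\item[(D2)] A proper elementary extension of a model $N$ contains a realization of a regular type over $N$. Forking over $N$ is a pregeometry on the realizations of regular types. It is the direct sum of the parts given by trivial and nontrivial types. In the trivial part, an element that depends on a set depends on one of its members. See \cite[Chapters V and X]{Sh} and \cite[Chapters 7 and 8]{Pi}.
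\item[(D3)] Suppose $N'\succ N$ is dominated over $N$ by a realization of a regular type $p$, and some nonalgebraic type over $N'$ is orthogonal to $N$. Then $p$ is trivial. This is \cite[X.7.2]{Sh}, applied after moving to a saturated extension of $N$ independent from $N'$.
\end{itemize}

\begin{lemma}[Decomposition Lemma]
To each model $M$ of a classifiable theory one can definably assign a marked tree $\mathcal T(M)$ such that $M\cong M'$ if and only if $\mathcal T(M)\cong\mathcal T(M')$. The number of nodes and the size of the set of marks are at most $|M|^{\aleph_0}+2^{2^{\aleph_0}}$.
\end{lemma}

\begin{proof}
A \emph{position} is a sequence $P=(\bar a_0,\dots,\bar a_n)$ of $\omega$-sequences that enumerate a one-branch tree decomposition $N_0\subset\dots\subset N_n$, such that $\bar a_i(0)$ has regular type over $N_{i-1}$ for $i>0$. A \emph{successor} of $P$ is a position $P^\frown\bar b$, and its \emph{head} is $\bar b(0)$. By weight one, the head dominates $\bar b$ over $N_n$. So successors are independent over $N_n$ exactly when their heads are. By (D2), every model that could be a child of $N_n$ is enumerated by some successor. It follows that a tree decomposition built from positions is maximal if, at each position, the chosen heads form a basis of the set of all heads.

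Call a head trivial or nontrivial according to its type over $N_n$. For a complete type $q$ over $\emptyset$, let $X_q(P)$ be the set of nontrivial heads of successors with $\tp(P^\frown\bar b)=q$. For a set $Y$ of such types put
\[
d_P(q,Y)=\dim\Bigl(X_q(P)\Bigm/\bigcup_{r\in Y}X_r(P)\Bigr).
\]

The children of the root of $\mathcal T(M)$ are the positions $(\bar a_0)$. A position $P$ in the tree has one child for each dependence class $E$ of trivial heads. The children of that node are the successors of $P$ whose head is in $E$. The position $P$ is marked by $\tuple{\tp(P),d_P}$, and other nodes by $\emptyset$. There are at most $|M|^{\aleph_0}$ nodes. Each $d_P$ has at most $2^{2^{\aleph_0}}$ arguments, and its values are cardinals $\le|M|$. This gives the bounds. Isomorphic models plainly have isomorphic trees.

Conversely, let $\Theta:\mathcal T(M)\to\mathcal T(M')$ be an isomorphism. We build matching tree decompositions, starting with any position $(\bar a_0)$ and its image. Suppose $P$ and $P'=\Theta(P)$ have been matched.

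For each class $E$ that is a child of $P$, choose one child of $E$ and match it with its image under $\Theta$. By (D2), the chosen heads form bases of the trivial heads on both sides.

Next well-order the types $q$. For each $q$ choose a basis of $X_q(P)$ over $\bigcup_{r<q}X_r(P)$, and do the same for $P'$. Since $d_P=d_{P'}$, these two bases have the same cardinality. Pair them off, and extend each basis element to a successor of type $q$. As $q$ varies, the heads form bases of the nontrivial heads on both sides. By (D3) the successors chosen in this step have no successors of their own. So the recursion continues only at positions that lie in the trees.

We obtain maximal tree decompositions of $M$ and $M'$ with the same index tree. Matched positions have the same type, so the enumerations give compatible elementary bijections. Their union is elementary by (D1) and the gluing principle. It extends to an elementary embedding of $M$ in $M'$ by primeness, and the embedding is onto by minimality.
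\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:closed}(a)]
Let $I(M)=J(\mathcal T(M))$ if the theory of $M$ is classifiable, and $I(M)=\emptyset$ otherwise. Apply the translation lemma.
\end{proof}

\subsection{The Component Lemma}

Labels cannot be recovered by taking prime models, so for theorem~\ref{thm:labeled}(a) the decomposition must cover every element. Write $\ind$ for independence over a model $N$. Monadically stable theories satisfy the following dichotomy for finite sets $B$, $C$ and a single element $b$ (see \cite{BS} and \cite[Theorem 1.1]{BL}):
\[
B\ind C\quad\text{implies}\quad Bb\ind C\ \text{ or }\ B\ind Cb.
\]
The next lemma is due to Baldwin and Shelah. We include the short proof.

\begin{lemma}[Component Lemma]
Let $N\preceq U$ be models of a monadically stable theory. Forking over $N$ is an equivalence relation on $U\setminus N$. Its classes, the \emph{components} of $U$ over $N$, are independent over $N$, and $N\cup E\preceq U$ for each component $E$.
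\end{lemma}

\begin{proof}
If $B\ind C$ and $b$ forks with a member of $B$, the dichotomy gives $Bb\ind C$. This proves transitivity. It also shows that $B\ind c$ whenever $B$ is a finite subset of a component $E$ and $c\notin E$. Now suppose that $B\ind C$. Then either $B\ind Cc$ or $Bc\ind C$, and the latter together with $B\ind c$ again gives $B\ind Cc$. By induction $E\ind U\setminus E$. The type over $N\cup E$ of an element outside $E$ is therefore finitely satisfiable in $N$, and the Tarski--Vaught test applies.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:labeled}(a)]
We attach a marked tree to $(M,c)$. Each position will have an enumerated countable model $N$ and an ambient model $U\succeq N$. The children of the root are the enumerations of countable $N\preceq M$, with $U=M$. The children of a position are the components $E$ of $U$ over $N$. The children of $E$ are the enumerations of countable $N'$ with $N\subsetneq N'\preceq N\cup E$, and their ambient model is $N\cup E$. Mark a position by the joint type of the enumerations leading to it and by the sequence of labels of its own enumeration. Mark other nodes by $\emptyset$. The number of nodes and the size of the set of marks are at most $|M|^{\aleph_0}$.

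Suppose the trees of $(M,c)$ and $(M',c')$ are isomorphic. Choose one child of the root and, recursively, one child of each component of a chosen position. Transfer these choices to the other tree.

The chosen models cover $M$. An uncovered element $b$ would lie in the components along an infinite branch $N_0\subset N_1\subset\cdots$. Since $N_{n+1}$ meets the component of $b$ over $N_n$, each $\tp(b/N_{n+1})$ would fork over $N_n$, contradicting superstability. The same holds in $M'$. The component lemma and the gluing principle now give an isomorphism from $M$ to $M'$, and the marks ensure that it preserves labels. Apply the tree lemma and the translation lemma as before.
\end{proof}

\section{Definable Descriptions}
\label{sec:forcing}

We add many subsets of $\kappa$, any two of which agree on a club. Permuting them does not change their common class modulo the club filter. We show that a small structure defined from this class cannot depend, up to isomorphism, on the generic sets at all.

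Analyzing an equivalence relation through a name for one of its classes is familiar from turbulence and geometric set theory \cite{Hj,LZ}. Hodges and Shelah \cite{HS} used automorphisms of a forcing to rule out definable choices of structures. The descent lemma below is of the same kind as results on countable ordinal definable sets in generic extensions \cite{KL}.

\subsection{The Forcing}

Work in a model $W$ of ZFC in which $\kappa=\kappa^{<\kappa}$ is uncountable and $\theta=\theta^{<\theta}>\kappa$. Write $|s|$ for the length of a sequence $s$.

\begin{definition}
A condition $p$ in $Q=Q(\kappa,\theta)$ consists of
\begin{itemize}
\item a set $u^p\subseteq\theta$ of cardinality less than $\kappa$,
\item a sequence $s^p_i\in2^{<\kappa}$ for each $i\in u^p$,
\item for each two-element set $\{i,j\}\subseteq u^p$, a closed bounded set $c^p_{ij}\subseteq\kappa$, possibly empty, on which $s^p_i$ and $s^p_j$ are both defined and agree.
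\end{itemize}
We put $q\le p$ if $u^q\supseteq u^p$, each $s^q_i$ extends $s^p_i$, and
$c^q_{ij}\cap\max(|s^p_i|,|s^p_j|)=c^p_{ij}$ for $\{i,j\}\subseteq u^p$.
\end{definition}

Let $q\res J$ be the restriction of $q$ to the indices in $J$. If $p\le q\res u^p$, define $p\sqcup q$ on $u^p\cup u^q$ as follows. Use the data of $p$ where $p$ provides them, otherwise the data of $q$ where $q$ provides them, and otherwise put $c_{ij}=\emptyset$. Then $p\sqcup q$ is a condition extending both $p$ and $q$.

\begin{lemma}[Forcing Lemma]
$Q$ has cardinality $\theta$, is ${<}\kappa$-closed and has the $\kappa^+$-cc. The same holds for the product $B(\kappa,\theta)$ of $\theta$ copies of $Q$ with supports of size less than $\kappa$. The generic sets $S_i\subseteq\kappa$ added by $Q$ agree pairwise on clubs.
\end{lemma}

\begin{proof}
Given a descending sequence of limit length less than $\kappa$, take unions. Suppose $c_{ij}$ is not eventually constant. New points always lie at or beyond the previous lengths, so the supremum $\delta$ of the union is the length of both limit sequences $s_i$ and $s_j$. Append $0$ to every $s_i$, and add $\delta$ to each such $c_{ij}$. This gives a lower bound.

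There are at most $\kappa$ conditions with a given domain, so $|Q|=\theta$. Among $\kappa^+$ conditions, the $\Delta$-system lemma gives two that agree on the intersection of their domains, and $\sqcup$ joins them. These arguments apply coordinatewise to the product.

Finally, we can always extend $s_i$ and $s_j$ to a common large length $\delta$, append $0$ to both, and add $\delta$ to $c_{ij}$. So the generic union of the $c_{ij}$ is a club.
\end{proof}

\subsection{The Support Lemma}

Let $R$ be a forcing with $|R|\le\theta$ such that $P=R\times Q$ has the $\kappa^+$-cc. The group $\Sym(\theta)$ of $W$ acts on $P$ by permuting the indices of $Q$, and so it acts on names. We identify names that are forced to be equal. A set $J\subseteq\theta$ \emph{supports} a name if $|J|<\theta$ and every permutation fixing $J$ pointwise fixes the name. A name is \emph{invariant} if $\emptyset$ supports it. All $R$-names are invariant.

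\begin{lemma}[Support Lemma]
~
\begin{itemize}
\item[(a)] If $(r,q)$ forces a statement about names supported by $J$, then so does $(r,q\res J)$.
\item[(b)] Let $\dot X$ be invariant and $\mu<\theta$. If $\dot f$ is forced to map $\mu$ onto $\dot X$, then $\dot f$ has a support.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise some $(r',q')\le(r,q\res J)$ forces the negation. Choose $\pi$ fixing $J$ pointwise and moving $u^{q'}\setminus J$ off $u^q$. Then $(r',\pi q'\sqcup q)$ forces both the statement and its negation.

(b) For each $\pi$, the name $\pi\dot f$ is also forced to map $\mu$ onto $\dot X$. So $\pi\dot f=\dot f\circ\dot h$ for a nice name $\dot h$ of a function from $\mu$ to $\mu$. By the chain condition there are at most $\theta^{\kappa\cdot|\mu|}=\theta$ such names. Hence the stabilizer of $\dot f$ has index at most $\theta$ in $\Sym(\theta)$.

Lascar and Shelah \cite{LS} proved the following for any saturated structure of uncountable cardinality $\theta=\theta^{<\theta}$ in a countable language. A subgroup of its automorphism group of index at most $\theta$ contains the pointwise stabilizer of a set of cardinality less than $\theta$. Apply this to the pure set $\theta$.
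\end{proof}

Let $G=G_R\times G_Q$ be generic over $W$. By (a), a statement about invariant names holds in $W[G]$ exactly when $(r,\emptyset)$ forces it for some $r\in G_R$. By replacing $R$ with the cone below $r$, we may assume that any given true statement of this kind is forced outright.

\subsection{The Descent Lemma}

\begin{lemma}[Descent Lemma]
If a structure $N\in W[G]$ of cardinality less than $\theta$ has an invariant name, then $N$ is isomorphic to a structure in $W[G_R]$.
\end{lemma}

\begin{proof}
We may assume that $\dot f$ is forced to map some $\mu<\theta$ onto the carrier of $\dot N$. We first show that every element of $N$ has an invariant name. Fix $\alpha<\mu$ and a condition $(r_0,q_0)$. By density, it is enough to find an extension that forces $\dot f(\alpha)$ to equal an invariant name.

Take a support $J$ of $\dot f$ containing $u^{q_0}$. Every injection $e:J\to\theta$ extends to a permutation $\pi$, and $\dot f_e=\pi\dot f$ does not depend on the extension. Similarly $ea$ is defined for any condition $a$ with $u^a\subseteq J$. Let $x_e$ name $\dot f_e(\alpha)$, and let $x=x_{\mathrm{id}}$. Choose $e_1$ and $e_2$ so that $J$, $e_1J$ and $e_2J$ are pairwise disjoint.

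Since $\dot f_{e_1}$ is forced to be onto, there are $(r,q)\le(r_0,q_0)$ and $\beta<\mu$ with
\[
(r,q)\Vdash x=\dot f_{e_1}(\beta).
\]
By the support lemma we may assume $u^q\subseteq J\cup e_1J$. Put $a=q\res J$, so that $a\le q_0$. Let $\sigma$ exchange $j$ and $e_2(j)$ for each $j\in J$ and fix all other indices. Then $(r,\sigma q)$ forces $x_{e_2}=\dot f_{e_1}(\beta)$. The conditions $q$ and $\sigma q$ agree on their common domain, so $(r,q\sqcup\sigma q)$ forces $x=x_{e_2}$. The restriction of $q\sqcup\sigma q$ to $J\cup e_2J$ is $a\sqcup e_2a$. Using the support lemma and then permuting indices, we get
\begin{equation}
\label{eq:free}
(r,\ ea\sqcup e'a)\Vdash x_e=x_{e'}\qquad\text{whenever }eJ\cap e'J=\emptyset.
\end{equation}

Now let $e$ and $e'$ be arbitrary, and let $(r',q')$ extend both $(r,ea)$ and $(r,e'a)$. Choose $e''$ with range disjoint from $eJ\cup e'J\cup u^{q'}$. Then $q'\sqcup e''a$ extends both $ea\sqcup e''a$ and $e'a\sqcup e''a$. By (\ref{eq:free}), the condition $(r',q'\sqcup e''a)$ forces $x_e=x_{e''}=x_{e'}$. As $(r',q')$ was arbitrary, every common extension of $(r,ea)$ and $(r,e'a)$ forces $x_e=x_{e'}$.

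We can therefore mix the names $x_e$. There is a name $y$ such that $(r,ea)\Vdash y=x_e$ for all $e$, while every condition incompatible with all the $(r,ea)$ forces $y=\emptyset$. These requirements determine $y$, and $\Sym(\theta)$ only permutes them. So $y$ is invariant. The condition $(r,a)\le(r_0,q_0)$ forces $\dot f(\alpha)=y$, as required.

We thus have a set $Y\in W$ of invariant names whose values include every element of $N$. Membership in $\dot N$, equality, and the relations of $\dot N$ give statements about invariant names when applied to members of $Y$. Their truth is determined by $G_R$. So in $W[G_R]$ we can form the structure whose elements are the members of $Y$ that name elements of $N$, taken modulo equality. Evaluation by $G$ is an isomorphism from this structure to $N$.
\end{proof}

\subsection{The Classification Gap}

We use the following result of Friedman, Hyttinen and Kulikov \cite[Theorems 79 and 86]{FHK}, restated in \cite[Theorems 3.1 and 3.2]{HKM}.

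\begin{quote}
Let $\lambda=\lambda^{<\lambda}$ be uncountable, let $\kappa=\lambda^+=2^\lambda$, and suppose $T$ is not classifiable. There are $\tau\in\{\omega,\lambda\}$ and a continuous map $S\mapsto M_S$, from subsets of $\kappa$ to models of $T$ with carrier $\kappa$, such that $M_S\cong M_{S'}$ if and only if $\{\alpha\in S\triangle S':\mathrm{cf}(\alpha)=\tau\}$ is nonstationary.
\end{quote}

Their hypotheses $\lambda\ge2^{\aleph_0}$ and $\gamma^{\aleph_0}<\kappa$ for $\gamma<\kappa$ follow from ours. Continuity refers to the topology generated by initial segments. Since $\kappa^{<\kappa}=\kappa$, the map is coded by a subset of $\kappa$.

\begin{proof}[Proof of theorem~\ref{thm:closed}(b) and (c)]
For (c), force with $B(\kappa,\theta)$ over $W=V$. By the forcing lemma, cofinalities and the hypotheses on $\lambda$ are preserved. Counting nice names gives $2^\kappa=\theta$.

For (b), force with the Easton product $\mathbb P$ of the posets $B(\kappa,\kappa^+)$, where $\kappa$ ranges over the successors of uncountable regular cardinals. For regular $\delta$, GCH gives $|\mathbb P_{<\delta}|\le\delta$. Hence $\mathbb P_{\le\delta}$ has cardinality at most $\delta^+$ and the $\delta^+$-cc, while $\mathbb P_{>\delta}$ is ${\le}\delta$-closed. Easton's argument \cite[Chapter 15]{Jech} shows that $\mathbb P$ and its upper factors preserve ZFC, cofinalities and GCH. Given $\kappa$, put $\theta=\kappa^+$ and let $W$ be the extension by $\mathbb P_{>\kappa}$. The poset $B(\kappa,\theta)$ is the same in $W$ as in $V$.

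In both cases the final model is an extension of $W$ by $R_0\times B(\kappa,\theta)$, where $|R_0|\le\kappa$. This product has the $\kappa^+$-cc in $W$. Suppose that in the final model $D$ is a counterexample to $(*)_\kappa$ for $T$. Take the map $S\mapsto M_S$ in that model and put
\[
\Phi(S)=D(M_S).
\]
The values of $\Phi$ are structures of cardinality less than $\theta$, and $\Phi(S)=\Phi(S')$ whenever $S$ and $S'$ agree on a club. Moreover $\Phi$ is definable from ordinals and a bounded subset $z$ of $\theta$.

A nice name for $z$ involves fewer than $\theta$ copies of $Q$. Set aside a copy that it does not involve, and let $R$ be the product of $R_0$ and all the other copies. The final model is $W[G_R\times G_Q]$, and $z$ has an $R$-name. We may assume that the stated properties of $\Phi$ are forced outright.

Let $S_i$ be the sets added by the copy set aside. A permutation $\pi$ sends the name $\Phi(\dot S_0)$ to $\Phi(\dot S_{\pi(0)})$, and these are forced to be equal. So this name is invariant. By the descent lemma, $\Phi(S_0)\cong N_0$ for some $N_0$ with an $R$-name $\dot N_0$. By the support lemma there is $r\in G_R$ with
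\[
(r,\emptyset)\Vdash\Phi(\dot S_0)\cong\dot N_0.
\]
Exchanging $0$ and $1$ in all the sequences $s_i$ is an automorphism of $Q$. It fixes $(r,\emptyset)$ and all $R$-names, and it sends $\dot S_0$ to a name for the complement. Therefore
\[
\Phi(\kappa\setminus S_0)\cong N_0\cong\Phi(S_0).
\]
Since $D$ is a description, $M_{\kappa\setminus S_0}\cong M_{S_0}$. This is impossible, because $S_0$ and its complement differ everywhere.
\end{proof}

\section{Labels and Symmetry}
\label{sec:labels}

Fix an uncountable $\kappa=\kappa^{<\kappa}$. Let $\Lambda=\{*\}\cup(\kappa\times2)$, and identify $w$ with $\Lambda\times\omega$. A \emph{flip} is a function $g:\kappa\to2$. It acts on $\Lambda$ by fixing $*$ and sending $(\alpha,\varepsilon)$ to $(\alpha,\varepsilon+g(\alpha)\bmod2)$. It acts on $w$ through the first coordinate, and hence on codes and on labeled structures. We will build a labeled model whose isomorphism class responds to flips in a way that no small code can.

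\subsection{The Diagonal Lemma}

The next lemma is a relative of the theorem of Halko and Shelah \cite{HaS} that the club filter is not Borel.

\begin{lemma}[Diagonal Lemma]
No code $x$ over $w$ of size at most $\kappa$ is both fixed by every flip that is $0$ on a club and moved by every flip that is $1$ on a club.
\end{lemma}

\begin{proof}
Write $X=\tc(\{x\})$ as a continuous increasing union of sets $X_\delta$, for $\delta<\kappa$, with $|X_\delta|<\kappa$ and $x\in X_0$. For $y\in X$ let $y^\delta=y$ if $y$ is an atom, and $y^\delta=\{z^\delta:z\in y\cap X_\delta\}$ otherwise. Define a flip $g$ by recursion. Let $g_\delta$ be $g\res\delta$ extended by zeros, and put $g(\delta)=1$ exactly when $g_\delta$ fixes $x^\delta$.

For sets $y,z\in X$ with $gy\ne z$, choose a witness. This is either some $y'\in y$ with $gy'\notin z$, or some $z'\in z$ with $gz'\notin y$. For club many $\delta$, the set $X_\delta$ has three properties. It is closed under witnesses. It is closed under $y\mapsto gy$ where the value lies in $X$. It contains no atom $((\alpha,\varepsilon),n)$ with $\alpha\ge\delta$. For such $\delta$ and all $y,z\in X_\delta$ we claim that
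\[
gy=z\quad\text{if and only if}\quad g(y^\delta)=z^\delta.
\]
Use induction on the rank of $y$. The claim is clear if $y$ or $z$ is an atom. If $gy=z$, then $g$ maps $y\cap X_\delta$ onto $z\cap X_\delta$, and the induction hypothesis gives $g(y^\delta)=z^\delta$. If $gy\ne z$, the witness lies in $X_\delta$. By the induction hypothesis it yields a member of one of $g(y^\delta)$ and $z^\delta$ that is not in the other.

For these $\delta$, the flips $g$ and $g_\delta$ act alike on $x^\delta$. So if $gx=x$, then $g$ is $1$ on a club. If $gx\ne x$, then $g$ is $0$ on a club. Either case proves the lemma.
\end{proof}

\subsection{The Order Lemma}

We build a labeled linear order that remembers a flip only modulo the club filter. The method is to absorb every bounded segment into a homogeneous filler, as in \cite{HT,FHK}. Here the filler must also be symmetric under flips.

A \emph{pattern} is a function $h:\beta+1\to\Lambda$ with $\beta<\kappa$. There are $\kappa$ patterns. Let $O$ be a linear order of cardinality $\kappa$ whose points $d$ are colored by patterns $h_d:\beta_d+1\to\Lambda$, with the following saturation property. Whenever $A<B$ are possibly empty subsets of cardinality less than $\kappa$, every color occurs strictly between them. Such an order exists because $\kappa^{<\kappa}=\kappa$, and it is unique by a back-and-forth argument. Uniqueness has two consequences. Permuting the colors gives an isomorphic colored order. Also $O+\{d\}+O\cong O$ for a point $d$ of any color.

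Let $L$ be the set of finite sequences $\tuple{\alpha_0,d_1,\alpha_1,\dots,d_n,\alpha_n}$ such that
\[
n\ge0,\quad \alpha_0<\kappa,\quad d_i\in O,\quad \alpha_i\le\beta_{d_i}\ (1\le i\le n),\quad \alpha_i<\beta_{d_i}\ (1\le i<n).
\]
Order $L$ lexicographically, with each sequence before its extensions. It is a dense order of cardinality $\kappa$ with no last point. For limit $\delta$, the point $\tuple{\delta}$ is the supremum of the points $\tuple{\alpha}$ with $\alpha<\delta$.

For a flip $g$, let $L_g$ be $L$ with the following labels. A sequence with $n\ge1$ has label $h_{d_n}(\alpha_n)$. The point $\tuple{\alpha}$ has label $(\alpha,g(\alpha))$ if $\alpha$ is a nonzero limit, and $*$ otherwise.

\begin{lemma}[Order Lemma]
~
\begin{itemize}
\item[(a)] $gL_0\cong L_g$.
\item[(b)] If $g$ is $0$ on a club, then $L_g\cong L_0$.
\item[(c)] Let $\chi$ be large, let $N\prec H(\chi)$ contain $\kappa$ and the colored order $O$, and suppose $N\cap\kappa=\delta<\kappa$. No strictly increasing $\omega$-sequence of points of $L\cap N$ has a supremum labeled $(\delta,1-g(\delta))$ in $L_g$.
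\end{itemize}
\end{lemma}

\begin{proof}
(a) Take an order automorphism $\phi$ of $O$ with $h_{\phi(d)}=g\circ h_d$, and apply it to every entry $d_i$.

(b) Let $K$ be the labeled order of the tails $\tuple{d_1,\alpha_1,\dots,d_n,\alpha_n}$ with $n\ge1$. Write $[\ell]$ for a point labeled $\ell$. For a pattern $h$ with domain $\beta+1$ put
\[
B_h=\sum_{\alpha<\beta}\bigl([h(\alpha)]+K\bigr)+[h(\beta)].
\]
Then $K\cong\sum_{d\in O}B_{h_d}$. Since $O+\{d\}+O\cong O$, we have $K+B_h+K\cong K$ for every $h$.

Let $g$ be $0$ on the club $C$. Let $C'$ consist of $0$, the limit points of $C$, and the ordinals $\gamma+1$ for $\gamma\in C$. This is a club, and $\tuple{\gamma}$ has the same label in $L_0$ and $L_g$ for each $\gamma\in C'$. If $\gamma<\gamma'$ are consecutive in $C'$, then $\gamma'$ is a successor ordinal. So in either labeling, the open interval between $\tuple{\gamma}$ and $\tuple{\gamma'}$ is $K$ or has the form $K+B_h+K$. All these intervals are isomorphic to $K$, and the isomorphisms combine to give $L_g\cong L_0$.

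(c) Let $z=\tuple{\alpha_0,\dots,d_n,\alpha_n}$ be the supremum of such a sequence $\rho$. If $n=0$, its label is not $(\delta,1-g(\delta))$. Suppose $n\ge1$, and let $y=\tuple{\alpha_0,\dots,\alpha_{n-1}}$. Some term of $\rho$ begins with $y^\frown d_n$. Otherwise saturation gives $d^*<d_n$ above all the countably many $d$ such that a term of $\rho$ begins with $y^\frown d$. Then $y^\frown\tuple{d^*,0}$ would be a smaller upper bound. It follows that $d_n\in N$, so $\alpha_n\le\beta_{d_n}<\delta$. The label $h_{d_n}(\alpha_n)$ is therefore in $N$, whereas $\delta\notin N$.
\end{proof}

\subsection{The Labeled Classification Gap}

\begin{proof}[Proof of theorem~\ref{thm:labeled}(b)]
In each of two cases we turn a $\Lambda$-labeling of $L$ into a $w$-labeled Ehrenfeucht--Mostowski model of $T$ of cardinality $\kappa$. The construction preserves isomorphism and commutes with flips. Write $M_g$ for the model obtained from $L_g$. By the order lemma $gM_0\cong M_g$, and $M_g\cong M_0$ when $g$ is $0$ on a club. We show that $M_g\not\cong M_0$ when $g$ is $1$ on a club. If $I$ is an equivariant complete invariant, the diagonal lemma then shows that $I(M_0)$ has size greater than $\kappa$.

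So suppose that $g$ is $1$ on a club and $F:M_0\to M_g$ is an isomorphism. Take $N\prec H(\chi)$ containing $F$, that club, and all the data of the construction, such that $\delta=N\cap\kappa$ is an ordinal of cofinality $\omega$. Then $g(\delta)=1$. Let $\nu$ be an increasing sequence of points $\tuple{\alpha_n}$ with $\sup_n\alpha_n=\delta$. Its terms lie in $N$, and its supremum has label $(\delta,0)$ in $L_0$.

\medskip\noindent\emph{Case 1: $T$ is not monadically stable.}
Some expansion by finitely many unary predicates is unstable. By Simon's theorem \cite{Si}, in an unstable theory some formula $\varphi(x,y)$ in two single variables, with parameters, has the order property. Add constants for the parameters and Skolem functions. Take the model generated by an indiscernible sequence of pairs $(a_z,b_z)$, for $z\in L$, such that $\varphi(a_z,b_y)$ holds exactly when $z<y$. The $a_z$ are distinct.

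Label the reduct to the language of $T$ as follows. The first coordinate of the label of $a_z$ is the label of $z$. For other elements it is $*$. The second coordinate records which of the added predicates hold of the element, which parameters it equals, whether it is some $a_z$, and whether it is some $b_z$.

We have $z<z'$ exactly when $\varphi(a_z,b_y)\wedge\neg\varphi(a_{z'},b_y)$ for some $y$. So $F$ induces an isomorphism from $L_0$ to $L_g$ that belongs to $N$. The image of $\nu$ contradicts part (c) of the order lemma.

\medskip\noindent\emph{Case 2: $T$ is stable but not superstable.}
We use Shelah's tree indiscernibles \cite[VII.3]{Sh}, in the form given in \cite[Lemma 1.11]{ShNon}. There are formulas $\varphi_n(x,\bar y_n)$ and a countable Skolem expansion of a model $M$ of $T$, generated by finite tuples $a_\eta$ for $\eta\in L^{\le\omega}$, with two properties. First, the type of a finite list of generators depends only on the quantifier-free type of their indices, in the language of levels, meets, the tree order and the lexicographic order. Second, for $\rho\in L^\omega$ and $z\in L$,
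\begin{equation}
\label{eq:tree}
\varphi_n(a_\rho,\ a_{(\rho\res n)^\frown z})\quad\text{if and only if}\quad z=\rho(n).
\end{equation}
Failure of superstability is witnessed by $1$-types, so we take $x$ and the $a_\rho$ to be single elements. By (\ref{eq:tree}) they are distinct. Also $|M|=\kappa^{\aleph_0}=\kappa$.

If $\rho$ is strictly increasing and has a supremum labeled $\ell$, give $a_\rho$ the label $(\ell,0)$. Give every other element the label $(*,0)$. Then $F(a_\nu)=a_\rho$, where $\rho$ is strictly increasing and its supremum has label $(\delta,0)$ in $L_g$. By part (c) of the order lemma, there is a least $k$ with $\rho(k)\notin N$.

For $z\in L$ let $\rho_z$ consist of $\rho\res k$, then $z$, then the point $\tuple{0}$ repeated forever. The sequence $(a_{\rho_z})_{z\in L}$ is indiscernible and belongs to $N$. By stability, each formula over $M$ in the language of $T$ holds of finitely or cofinitely many of its terms. Let $q\in N$ be the complete type of the formulas that hold of cofinitely many.

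We claim that $a_\rho$ realizes the restriction of $q$ to $M\cap N$. A tuple $\bar b$ from $M\cap N$ is generated by finitely many $a_{\eta_i}$ with $\eta_i\in N$. The entries $\eta_i(k)$, where defined, form a finite subset $Z$ of $N$, and $\rho(k)\notin Z$. Infinitely many $z$ lie in the same interval over $Z$ as $\rho(k)$. For these $z$, the indices $\rho_z$ and $\rho$ have the same quantifier-free type over the $\eta_i$. So any formula over $\bar b$ that holds of $a_\rho$ holds of infinitely many $a_{\rho_z}$, and belongs to $q$. This proves the claim.

Since $F\in N$, the element $a_\nu$ realizes the restriction to $M\cap N$ of the type $q'=F^{-1}(q)\in N$. By (\ref{eq:tree}), $\nu(n)$ is the only $z\in L\cap N$ with $\varphi_n(x,a_{(\nu\res n)^\frown z})\in q'$. By elementarity it is the only such $z$ in $L$. Hence $\nu$ is defined by recursion from $q'$, and $\nu\in N$. But then $\delta\in N$, a contradiction.
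\end{proof}

\section{Summary}

We have measured solutions of the classification problem by definability and size. Among countable first-order theories, Shelah's classifiable theories have solutions of polynomial size, given by one term of set-theoretic type theory. Consistently, no other theory has one, and at successors of uncountable regular cardinals no definition from small parameters beats the exponential bound. With labels from a free set variable, isomorphism congruence supplies the symmetry that forcing supplied before. At every uncountable $\kappa=\kappa^{<\kappa}$, the theories whose labeled models have solutions of size at most $\kappa$ are exactly the superstable, monadically stable ones.

\end{document}
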